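\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{\underline{Step #1.} #2.}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fr}{Fr}

\title{A geometric criterion for the null controllability of heat equations with nonlocal and internal ODE couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet heat equation on a smooth bounded domain, with a distributed control and with time-dependent feedback loops given by an integral kernel or by ODEs. Only an open set of admissible heater-sensor pairs is prescribed. We prove that the nonlocal equation is null controllable for every bounded kernel compactly supported in this set if and only if no region outside the control set has its whole frontier covered by sensors wired to heaters inside it. Under this condition, global null controllability persists when the nonlocal term is composed with any $C^1$ function vanishing at zero, whatever its growth. When the condition fails and there is no potential, a Baire-generic smooth time-dependent kernel gives an equation that is approximately controllable but not null controllable. For ODE-heat systems with smooth time-dependent profiles and with interior sensors away from the control set, the same condition decides whether null controllability is generic or exceptional, up to an arbitrarily small enlargement of the supports.
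\end{abstract}

\tableofcontents

\section{Introduction and main results}
A thermostat measures the temperature in one place and heats in another. It adds to the heat equation a term that is nonlocal in space or, if the device has its own dynamics, a coupling with an ODE. Boutaayamou, Et-tahri and Maniar \cite{BEM} proved, under a sign condition on the boundary coupling, that a rod with one such device is null controllable for every bounded heating profile $b(x,t)$. Their device measures at an end of the rod. The Carleman weight is smallest there, which allows the nonlocal term of their adjoint system to be absorbed. We ask which positions of the sensors and heaters have the same effect, in any dimension, and what happens for the other positions.

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with smooth boundary, and put $X=\overline\Omega$. Topological notions for subsets of $X$ and $X\times X$ are relative to these spaces. In particular, the frontier of an open set $O\subset X$ is $\Fr O=\overline O\setminus O$. For $T>0$ and $Q=\Omega\times(0,T)$, consider the system
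\begin{equation}\label{sys}
\left\{
\begin{aligned}
&y_t-\Delta y+a(x,t)y+Ky+\sum_{j=1}^N b_j(x,t)z_j(t)=\one_\omega v&&\text{in }Q,\\
&z_j'(t)+c_j(t)z_j(t)-\int_\Omega\kappa_j(\xi,t)y(\xi,t)\dd\xi=0&&\text{in }(0,T),\quad 1\le j\le N,\\
&y=0&&\text{on }\partial\Omega\times(0,T),\\
&y(\cdot,0)=y_0,\quad z(0)=z_0,
\end{aligned}
\right.
\end{equation}
where $v\in L^2(\omega\times(0,T))$ is the control and
\[
Ky(x,t)=\int_\Omega k(x,\xi,t)\,y(\xi,t)\dd\xi .
\]
When $N=0$ we call \eqref{sys} the \emph{nonlocal heat equation}. Two assumptions are in force throughout.
\begin{itemize}
\item The coefficients $a,k,b_j,c_j,\kappa_j$ are real, measurable and bounded.
\item The control set $\omega\subset X$ is nonempty, open and equal to the interior of its closure.
\end{itemize}

\begin{definition}
A \emph{wiring} is an open set $\W\subset X\times X$. A pair $(x,\xi)\in\W$ allows a heater at $x$ to respond to a sensor at $\xi$. System \eqref{sys} \emph{respects} $\W$ if there is a compact set $\K\subset\W$ such that
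\begin{equation}\label{respect}
k=0\text{ outside }\K\times(0,T),\qquad \supp_x b_j\times\supp_\xi\kappa_j\subset\K\quad(1\le j\le N).
\end{equation}
A nonempty open set $O\subset X\setminus\omega$ is \emph{shielded} by $\W$ if
\[
\text{for every }\xi\in\Fr O\text{ there is }x\in O\text{ with }(x,\xi)\in\W .
\]
\end{definition}

A shielded region measures along its whole frontier and can react in its interior. Our first result says that this is the only obstruction.

\begin{theorem}\label{T1}
For a wiring $\W$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\W$ has no shielded set.
\item[(ii)] For every $T>0$, every nonlocal heat equation that respects $\W$ is null controllable in time $T$.
\item[(iii)] For some $T>0$, the nonlocal heat equation with $a=0$ is approximately controllable in time $T$ for every time-independent $k\in C_c^\infty(\W)$.
\end{enumerate}
If (i) holds, the controls in (ii) can be chosen so that
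\[
\|v\|_{L^2(\omega\times(0,T))}\le e^{C(1+1/T)}\|y_0\|_{L^2(\Omega)},
\]
where $C$ depends only on $\Omega$, $\omega$, $\K$ and a bound for $a$ and $k$. Moreover, if (i) holds, $N\ge1$ and \eqref{sys} respects $\W$, then the states that can be steered to zero in time $T$ form a closed subspace of $L^2(\Omega)\times\R^N$ of codimension at most $N$.
\end{theorem}

When a shielded set exists, the loss of null controllability is typical in the sense of Baire. Let $\mathcal X_T(\W)$ be the closure of $C_c^\infty(\W\times[0,T])$ in the Fr\'echet space $C^\infty(X\times X\times[0,T])$.

\begin{theorem}\label{T2}
Assume that $\W$ has a shielded set, and let $T>0$, $N=0$ and $a=0$. For all $k$ in a residual subset of $\mathcal X_T(\W)$, the nonlocal heat equation is approximately controllable but not null controllable in time $T$. The kernels for which it is not even approximately controllable are dense in $\mathcal X_T(\W)$.
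\end{theorem}

The choice $\W=X\times X$ is allowed. Thus, as soon as $\overline\omega\ne X$, a generic kernel in $C^\infty(X\times X\times[0,T])$ destroys the null controllability of the heat equation while preserving approximate controllability. Such kernels exist in every $C^\infty$ neighbourhood of zero.

The same alternative holds for a fixed network of ODEs. Given nonempty open sets $H_j,S_j\subset\Omega$, let $\mathcal Y_T$ be the closure in $C^\infty(X\times[0,T])^{2N}$ of the set of families $(b,\kappa)$ with $b_j\in C_c^\infty(H_j\times[0,T])$ and $\kappa_j\in C_c^\infty(S_j\times[0,T])$.

\begin{theorem}\label{T3}
Let $T>0$, $a=0$, $k=0$, and let the $c_j$ be constants.
\begin{enumerate}
\item[(i)] If $\bigcup_j\overline{H_j}\times\overline{S_j}$ lies in a wiring with no shielded set, then \eqref{sys} is null controllable in time $T$ for all $(b,\kappa)$ in a dense open subset of $\mathcal Y_T$.
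\item[(ii)] If $\bigcup_jH_j\times S_j$ has a shielded set and no $S_j$ meets $\omega$, then the families $(b,\kappa)$ for which \eqref{sys} is null controllable in time $T$ form a meagre subset of $\mathcal Y_T$.
\end{enumerate}
\end{theorem}

If the hypothesis of (i) fails, replacing the $H_j$ and $S_j$ by any open neighbourhoods of their closures creates a shielded set. So, when $\overline{H_j}\subset\Omega$ and $\overline{S_j}\subset\Omega\setminus\overline\omega$, the two cases are exhaustive up to an arbitrarily small enlargement.

Finally, in the absence of shielded sets, nonlinear loops need no growth condition. This differs from local nonlinearities, for which a growth $|s|\log^p|s|$ with $p>2$ can prevent null controllability \cite{FCZ}.

\begin{theorem}\label{T4}
Let $k$ respect a wiring with no shielded set, and let $g\in C^1(\R)$ satisfy $g(0)=0$. For every $T>0$ and $y_0\in L^2(\Omega)$ there is $v\in L^2(\omega\times(0,T))$ such that the solution of
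\begin{equation}\label{nl}
y_t-\Delta y+ay+g(Ky)=\one_\omega v,\qquad y|_{\partial\Omega}=0,\qquad y(\cdot,0)=y_0,
\end{equation}
exists in $C([0,T];L^2(\Omega))$ and satisfies $y(\cdot,T)=0$.
\end{theorem}

\begin{remark}
The criterion is easy to test in the following cases.

(a) Let $\eta\in C(X)$ have no local maximum outside $\omega$. Then $\{(x,\xi):\eta(\xi)<\eta(x)\}$ has no shielded set. Indeed, the maximum of $\eta$ on $\overline O$ is attained on $\Fr O$, at a point that cannot be wired to $O$. This is the ordering used in \cite{BEM}.

(b) Let $\Omega=(0,L)$ and $N=1$, and let $H,S$ be intervals to the left of an interval $\omega$. Case (i) of Theorem \ref{T3} applies if $\sup S<\inf H$, by (a). Case (ii) applies if $\sup S>\inf H$, with $O=[0,\xi)$ for a suitable $\xi\in S$.

(c) Let $d\ge2$, and let $H,S$ be balls with disjoint closures in $\Omega\setminus\overline\omega$. Then $H\times S$ has no shielded set, wherever the balls are placed. Indeed, $X\setminus S$ is connected, so a shielded set would lie in $S$ and contain no heater. If the balls overlap, any small ball in $H\cap S$ is shielded.
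\end{remark}

The null controllability of ODE-heat systems with a boundary sensor is studied in \cite{BEM,ZZX}. For the nonlocal equation, Fern\'andez-Cara, L\"u and Zuazua \cite{FLZ} treated time-independent analytic kernels with exponentially decaying Fourier coefficients, and Lissy and Zuazua \cite{LZ} treated systems. The analyticity assumption of \cite{FLZ} can be replaced by the Fattorini--Hautus test \cite{ELT,Olive}, which fails for some simple kernels \cite{Olive}. Local results for nonlinear nonlocal equations are proved in \cite{MT,HL}.

Time-dependent kernels were considered in \cite{BH}, under an exponential decay condition at the ends of the time interval. The survey \cite{CCEM} points out a gap in that argument. It lists general kernels as an open problem and asks for conditions that reflect the model rather than the method of proof. Theorem \ref{T1} gives such a condition. Theorem \ref{T2} shows that smoothness, smallness and unique continuation, even taken together, cannot replace it. For abstract systems, the instability of null controllability under small perturbations goes back to \cite{DR}.

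The formulation of our results is inspired by structural controllability \cite{Lin} and by the zero forcing criterion for finite networks \cite{MZC}. Shielded sets play the role of the forts of graph theory \cite{BFH}. The analytic tools are classical: local Carleman estimates \cite{FI,LRL}, iteration of interpolation inequalities in time \cite{LR,Miller,PW}, finite propagation speed \cite{CGT} and logarithmic convexity \cite{AN}. The two main steps are a topological argument that orders the local estimates (Lemma \ref{flood}), and the construction of a free heat solution that stays concentrated near finitely many points for an arbitrarily long time (Proposition \ref{conc}).

\medskip
\textbf{Structure of this paper.} Section \ref{S2} introduces the adjoint system and the geometric lemmas. Section \ref{S3} proves an observability inequality, from which we derive Theorems \ref{T1}, \ref{T3}(i) and \ref{T4}. Section \ref{S4} proves Theorems \ref{T2} and \ref{T3}(ii). Two auxiliary lemmas are proved in Appendix \ref{App}.

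\section{Adjoint system and geometry of wirings}\label{S2}
\subsection{General setting}
We write $P=\partial_t-\Delta$ and $\|\cdot\|_{V\times I}$ for the norm of $L^2(V\times I)$. For an interval $I$ with endpoints $t_1<t_2$, we put $I_\delta=(t_1+\delta,t_2-\delta)$ and
\[
\E(I)=H^1(I;L^2(\Omega))\cap L^2(I;H^2(\Omega)\cap H^1_0(\Omega)).
\]
The Dirichlet eigenvalues of $-\Delta$ are $\lambda_i$, with a real orthonormal basis of eigenfunctions $e_i$ and $e_1>0$ in $\Omega$.

System \eqref{sys} is a bounded perturbation of the self-adjoint operator $\mathcal A=\operatorname{diag}(\Delta,0)$ on $\mathcal H=L^2(\Omega)\times\R^N$, so it is well posed in $C([0,T];\mathcal H)$. After reversing time, its adjoint is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
&P\varphi+a\varphi+K^*\varphi=\sum_{j}\kappa_j\rho_j,\qquad \varphi|_{\partial\Omega}=0,\\
&\rho_j'+c_j\rho_j+\int_\Omega b_j\varphi\dd x=0,
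\end{aligned}
\right.
\end{equation}
where $K^*\varphi(\xi,t)=\int_\Omega k(x,\xi,t)\varphi(x,t)\dd x$. Here the coefficients of \eqref{sys} are evaluated at $T-t$. We do not show this in the notation, since all the classes of coefficients in our theorems are invariant under this reflection.

A solution of \eqref{adj} on an interval $I$ means a mild solution in $C(I;\mathcal H)$. Its first component has the regularity $\E$ away from the left endpoint. We call the solution \emph{invisible} if $\varphi=0$ on $\omega\times I$. By duality \cite{DR}, \eqref{sys} is null controllable in time $T$ if and only if there is $C$ such that
\begin{equation}\label{obs}
\|\varphi(T)\|_{L^2(\Omega)}+|\rho(T)|\le C\|\varphi\|_{\omega\times(0,T)}
\end{equation}
for all solutions on $[0,T]$. It is approximately controllable if and only if zero is the only invisible solution on $[0,T]$. The next two lemmas are proved in Appendix \ref{App}.

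\begin{lemma}\label{analytic}
Suppose that each coefficient of \eqref{adj} is a finite sum of products of a bounded function of the space variables and an entire function of $t$. Then every solution on $[t_0,\infty)$ is real analytic in $t>t_0$ with values in $\mathcal H$.
\end{lemma}

\begin{lemma}\label{uc}
Suppose that, in \eqref{adj}, $N=0$, $a=0$ and $k=\sum_{i=1}^n e^{-it}k_i(x,\xi)$, where $i$ is an integer index and the $k_i$ are bounded. Then zero is the only invisible solution on $[0,T]$.
\end{lemma}

\subsection{Forcing and shielding}
For $\K\subset X\times X$ and $V\subset X$, we put
\[
\K(V)=\{\xi:(x,\xi)\in\K\text{ for some }x\in V\},\qquad
\K^{-1}(V)=\{x:(x,\xi)\in\K\text{ for some }\xi\in V\}.
\]
Both sets are compact if $\K$ and $V$ are. For a wiring, $\W(V)$ is open and $\W(\overline V)=\W(V)$. The shielding condition reads $\Fr O\subset\W(O)$.

\begin{definition}
Let $\K\subset X\times X$ be compact. An open set $G\subset X$ \emph{forces} a point $p\in X$ if $\K^{-1}(\{p\})\subset G$ and there is an open ball $B\subset\Omega$ with $p\in\partial B$ and $\overline B\setminus\{p\}\subset G$.
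\end{definition}

If $G$ forces $p$, then $p$ does not belong to the compact set $\K(X\setminus G)$. Hence $\K^{-1}(\overline U)$ is a compact subset of $G$ for every small neighbourhood $U$ of $p$.

\begin{lemma}\label{flood}
Let $\K$ be a compact subset of a wiring $\W$ with no shielded set. If an open set $G\supset\omega$ contains every point that it forces, then $G=X$.
\end{lemma}

\begin{proof}
Suppose that $F=X\setminus G$ is not empty. We first show that
\begin{equation}\label{fort}
F\cap\overline G\subset\K(F).
\end{equation}
Otherwise some $\xi_0\in F\cap\overline G$ has an open neighbourhood $U$, disjoint from $\K(F)$, such that $U\cap\Omega$ is connected. The set $U\cap\Omega$ meets $G$.

If it also meets $F$, it contains a point $\xi_1\in F\cap\overline G$. For $q\in G$ close to $\xi_1$, the ball $B(q,\dist(q,F))$ lies in $G\cap\Omega$ and touches $F$ at a point $p\in U$. If $U\cap\Omega$ does not meet $F$, then $\xi_0\in\partial\Omega$, and we take $p=\xi_0$ and a ball in $U\cap\Omega$ tangent to $\partial\Omega$ at $p$. In both cases, the ball of half the radius that is internally tangent at $p$ shows that $G$ forces $p$. This is impossible because $p\in F$, and \eqref{fort} follows.

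Now put $O=\{x\in X:\dist(x,F)<\varepsilon\}\setminus\overline\omega$. Our assumption on $\omega$ gives $F\subset X\setminus\omega=\overline{X\setminus\overline\omega}$, so $F\subset\overline O$. A point of $\Fr O$ is either at distance $\varepsilon$ from $F$ or in $\overline\omega$. Therefore
\[
\Fr O\subset\{\xi\in\overline G:\dist(\xi,F)\le\varepsilon\}.
\]
As $\varepsilon\to0$, these compact sets decrease to $F\cap\overline G$, which lies in the open set $\W(F)$ by \eqref{fort}. For small $\varepsilon$ we obtain $\Fr O\subset\W(F)\subset\W(\overline O)=\W(O)$. Thus $O$ is shielded, a contradiction.
\end{proof}

\begin{lemma}\label{cut}
Let $O$ be shielded by $\W$, and let $\Gamma\subset\W(O)$ be compact. There are finitely many disjoint closed balls $B_j=\overline B(x_j,2r)\subset O\cap\Omega$ and functions $\chi,\pi_j\in C^\infty(X)$ such that
\[
\supp\chi\subset O,\qquad \chi=1\text{ near }\bigcup_jB_j,\qquad B_j\times\supp\pi_j\subset\W,\qquad \sum_j\pi_j=1\text{ on }\Gamma\cup\supp\nabla\chi .
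\]
If $\W=\bigcup_jH_j\times S_j$, we can use the index set $\{j:H_j\cap O\ne\emptyset\}$, with $B_j\subset H_j$ and $\supp\pi_j\subset S_j$.
\end{lemma}

\begin{proof}
Cover $\Gamma\cup\Fr O$ by finitely many open sets $U_j$ such that $V_j\times U_j\subset\W$ for some nonempty open $V_j\subset O$. In the product case, take $U_j=S_j$ and $V_j=H_j\cap O$. Choose disjoint balls $B_j\subset V_j\cap\Omega$. The set $(\overline O\setminus\bigcup_jU_j)\cup\bigcup_jB_j$ is a compact subset of $O$. Take $\chi$ equal to $1$ near this set and supported in $O$. Then $\supp\nabla\chi\subset\bigcup_jU_j$, and a partition of unity gives the $\pi_j$.
\end{proof}

Whenever we use this lemma, $\beta_j\ge0$ is a smooth function supported in $B_j$ and equal to $1$ on $B(x_j,r)$.

\section{Carleman estimate and controllability results}\label{S3}
\subsection{Carleman estimate}
The following local estimate is classical \cite{FI,LRL}. We include its proof because the dependence on the length of the time interval matters. Let $\eta\in C^\infty(\R^d)$, and let $U\subset X$ be open, with
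\begin{equation}\label{eta}
\nabla\eta\ne0\text{ on }\overline U,\qquad \partial_\nu\eta\le0\text{ on }\overline U\cap\partial\Omega,
\end{equation}
where $\nu$ is the outer normal. On $J=(t_1-\delta,t_1+\delta)$ we use the weights
\[
\phi(x)=e^{\lambda\eta(x)}-2\max_{\overline U}e^{\lambda\eta},\qquad \sigma(t)=\frac{s\delta^2}{\delta^2-(t-t_1)^2}.
\]

\begin{proposition}\label{carl}
There are constants $\lambda,s_0,C\ge1$, depending only on $\eta$ and $U$, such that
\[
\iint_{\Omega\times J}\sigma^3e^{2\sigma\phi}|u|^2\le C\iint_{\Omega\times J}e^{2\sigma\phi}|Pu|^2
\]
for $0<\delta\le1$, $s\ge s_0/\delta$ and every $u\in\E(J)$ whose spatial support is a compact subset of $U$.
\end{proposition}

\begin{proof}
Put $\Phi=\sigma\phi$, $\psi=e^\Phi u$, $\Theta=\lambda\sigma e^{\lambda\eta}$ and $\mu=2C_0\Theta$, where $C_0=\max_{\overline U}\|D^2\eta\|$. Then $e^\Phi Pu+\mu\psi=M_1\psi+M_2\psi$, with
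\[
M_1\psi=-\Delta\psi-(|\nabla\Phi|^2+\Phi_t)\psi,\qquad M_2\psi=\psi_t+2\nabla\Phi\cdot\nabla\psi+(\Delta\Phi+\mu)\psi .
\]
Integration by parts gives
\begin{align*}
2\langle M_1\psi,M_2\psi\rangle={}&\iint\big(4D^2\Phi(\nabla\psi,\nabla\psi)+2\mu|\nabla\psi|^2\big)-2\iint_{\partial\Omega\times J}\partial_\nu\Phi\,|\partial_\nu\psi|^2\\
&+\iint\big(4D^2\Phi(\nabla\Phi,\nabla\Phi)-2\mu|\nabla\Phi|^2+r_0\big)\psi^2,
\end{align*}
where $r_0=2\partial_t|\nabla\Phi|^2+\Phi_{tt}-\Delta^2\Phi-\Delta\mu-2\mu\Phi_t$.

We have $\nabla\Phi=\Theta\nabla\eta$ and $D^2\Phi=\Theta(\lambda\nabla\eta\otimes\nabla\eta+D^2\eta)$. So the first line on the right is nonnegative, and
\[
4D^2\Phi(\nabla\Phi,\nabla\Phi)-2\mu|\nabla\Phi|^2\ge\Theta^3|\nabla\eta|^2\big(4\lambda|\nabla\eta|^2-8C_0\big)\ge c\,\sigma^3
\]
once $\lambda$ is fixed large enough. Since $\sigma\ge s$, $|\sigma'|\le2\sigma^2/(s\delta)$ and $|\sigma''|\le8\sigma^3/(s\delta)^2$, we also have $|r_0|+\mu^2\le C\sigma^3/(s\delta)$. The result follows for large $s\delta$ from
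$2\langle M_1\psi,M_2\psi\rangle\le2\|e^\Phi Pu\|^2+2\|\mu\psi\|^2$.
\end{proof}

\begin{lemma}\label{local}
Let $B\subset\Omega$ be a ball, $p\in\partial B$, $G$ an open set containing $\overline B\setminus\{p\}$, and $U_0$ a neighbourhood of $p$. Fix a bound for $a$. There are a neighbourhood $V$ of $p$, a compact set $D\subset G$, and constants $C>0$, $\theta\in(0,1)$ such that
\[
\|\varphi\|_{V\times I_\delta}\le e^{C/\delta}\big(\|\varphi\|_{X\times I}+Z_1\big)^{1-\theta}Z_1^\theta,\qquad Z_1=\|\varphi\|_{D\times I}+\|P\varphi+a\varphi\|_{U_0\times I},
\]
for every bounded interval $I$, every $\delta\in(0,1]$ and every $\varphi\in\E(I)$.
\end{lemma}

\begin{proof}
Let $q$ be the centre of $B$ and $\eta(x)=-|x-q|^2$. If $p\in\partial\Omega$, then $\nu(p)$ is a positive multiple of $p-q$. So \eqref{eta} holds in a small neighbourhood $U\subset U_0$ of $p$.

Take $\chi\in C_c^\infty(U)$ equal to $1$ near $p$. The compact set $\overline B\cap\supp\nabla\chi$ lies in $G$. Hence $\supp\nabla\chi\subset D_1\cup D_2$, where $D_1\subset G\cap U$ and $D_2\subset U\setminus\overline B$ are compact. Choose $\gamma>0$ with $\phi\le\phi(p)-3\gamma$ on $D_2$. Then choose a neighbourhood $V$ of $p$ on which $\chi=1$ and $\phi\ge\phi(p)-\gamma$. Since $\phi<0$ on $\overline U$, there is $\varepsilon_0\in(0,1)$ such that
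\[
\sigma\phi\ge s(\phi(p)-2\gamma)\ \text{ on }V\times J_0,\qquad \sigma\phi\le s(\phi(p)-3\gamma)\ \text{ on }D_2\times J,
\]
where $J_0=(t_1-\varepsilon_0\delta,t_1+\varepsilon_0\delta)$.

Put $F=P\varphi+a\varphi$. We apply Proposition \ref{carl} to $\chi\varphi$ and absorb $a\chi\varphi$ by increasing $s_0$. This gives
\[
\|\varphi\|^2_{V\times J_0}\le e^{Cs}\big(\|F\|^2_{U\times J}+\|(\varphi,\nabla\varphi)\|^2_{D_1\times J}\big)+Ce^{-2\gamma s}\|(\varphi,\nabla\varphi)\|^2_{D_2\times J}.
\]
We sum over a maximal $\varepsilon_0\delta$-separated set of centres $t_1\in I_{2\delta}$. The intervals $J_0$ cover $I_{2\delta}$, while the intervals $J$ lie in $I_\delta$ and have bounded overlap.

Let $D=D_1'\subset G\cap U$ and $D_2'\subset U$ be compact neighbourhoods of $D_1$ and $D_2$. Caccioppoli's inequality holds up to $\partial\Omega$ because of the Dirichlet condition. It gives
\[
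\|\nabla\varphi\|_{D_i\times I_\delta}\le C\delta^{-1/2}\|\varphi\|_{D_i'\times I}+C\|F\|_{U\times I}.
\]
Since $\delta^{-1}\le s$, we obtain, for a larger $s_0$ and some $c>0$,
\[
\|\varphi\|_{V\times I_{2\delta}}\le e^{Cs}Z_1+e^{-cs}\|\varphi\|_{X\times I}\qquad(s\ge s_0/\delta).
\]
If $Z_1=0$, let $s\to\infty$. Otherwise take $s=s_0/\delta+(C+c)^{-1}\log(1+\|\varphi\|_{X\times I}/Z_1)$. Replacing $\delta$ by $\delta/2$ proves the lemma with $\theta=c/(C+c)$.
\end{proof}

We now join these local estimates in the order provided by Lemma \ref{flood}.

\begin{proposition}\label{main}
Let $\K$ be a compact subset of a wiring with no shielded set. Fix $N$, $T_*>0$ and a bound for the coefficients. There is $C>0$ with the following property. If $T\le T_*$, \eqref{respect} holds, $0<\delta\le1$ and $0\le\tau<\tau+\delta\le T/4$, then every solution of \eqref{adj} on $[\tau,T]$ satisfies
\begin{equation}\label{mainest}
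\|\varphi\|_{X\times(\tau+\delta,T)}+\|\varphi(T)\|_{L^2(\Omega)}+|\rho(T)|\le e^{C/\delta}\big(\|\varphi\|_{\omega\times(\tau,T)}+|\rho(T/2)|\big).
\end{equation}
\end{proposition}

\begin{proof}
All constants below are uniform over the systems in the statement.

\step{1}{A global interpolation inequality}
For a solution on a closed interval $I\subset[0,T]$ containing $T/2$, put
\[
Z=\|\varphi\|_{\omega\times I}+|\rho(T/2)|,\qquad E=\|\varphi\|_{X\times I}+Z .
\]
Call a measurable set $V\subset X$ \emph{observed} if there are $C>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{interp}
\|\varphi\|_{V\times I_\delta}\le e^{C/\delta}E^{1-\theta}Z^\theta
\end{equation}
for all such $I$, all solutions, and all $\delta\in(0,1]$ with $T/2\in I_\delta$. Since $Z\le E$, the exponent $\theta$ can always be decreased. So finite unions of observed sets are observed. Let $G$ be the union of the observed open sets. It contains $\omega$, and its compact subsets are observed.

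Suppose that $G$ forces $p$. Choose a compact neighbourhood $U_0$ of $p$ such that $H=\K^{-1}(U_0)\subset G$, and put $I'=I_{\delta/2}$. On $U_0$, the term $K^*\varphi$ involves only the values of $\varphi$ on $H$. If $\supp_\xi\kappa_j$ meets $U_0$, then $\supp_xb_j\subset H$. Solving the $j$-th ODE from $T/2$ in both directions then gives
\[
\sup_{I'}|\rho_j|\le C\big(|\rho(T/2)|+\|\varphi\|_{H\times I'}\big).
\]
Hence $\|P\varphi+a\varphi\|_{U_0\times I'}\le C(Z+\|\varphi\|_{H\times I'})$.

Apply Lemma \ref{local} on $I'$, with $\delta/2$ in place of $\delta$. The set $D\cup H$ is observed, so $Z_1\le e^{C/\delta}E^{1-\theta}Z^\theta$ for some $C$ and $\theta$. It follows that the neighbourhood $V$ given by that lemma is observed, and $p\in G$. By Lemma \ref{flood}, $G=X$. By compactness, \eqref{interp} holds with $V=X$.

\step{2}{Iteration in time}
Let $Z$ now refer to $I=[\tau,T]$. There is $t\in(T/2,3T/4)$ with $\|\varphi(t)\|_{L^2}\le2T^{-1/2}\|\varphi\|_{X\times(T/2,3T/4)}$. We estimate $\rho(t)$ from the ODEs and use the energy estimate after time $t$. This yields
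\begin{equation}\label{energy}
\sup_{[3T/4,T]}\big(\|\varphi\|_{L^2(\Omega)}+|\rho|\big)\le CT^{-1/2}\big(\|\varphi\|_{X\times(T/2,3T/4)}+Z\big).
\end{equation}

Fix $q\in(1-\theta,1)$ and put
\[
\tau_n=\tau+q^n\delta,\qquad \delta_n=(1-q)q^n\delta,\qquad Y_n=\|\varphi\|_{X\times(\tau_n,T)}+Z .
\]
Apply \eqref{interp} with $V=X$, the interval $[\tau_{n+1},T]$ and the margin $\delta_n$. Together with \eqref{energy}, it gives
\[
Y_n\le e^{C/\delta_n}Y_{n+1}^{1-\theta}Z^\theta .
\]
If $Z=0$, then $Y_0=0$. Otherwise the sequence $\log(Y_n/Z)$ is bounded, and iteration gives
\[
\log\frac{Y_0}{Z}\le\frac{C}{(1-q)\delta}\sum_{n\ge0}\Big(\frac{1-\theta}{q}\Big)^n=\frac{C'}{\delta}.
\]
This bound and \eqref{energy} prove \eqref{mainest}.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
Assume (i), and first let $N=0$. For $T\le1$, estimate \eqref{mainest} with $\tau=0$ and $\delta=T/4$ gives \eqref{obs} with constant $e^{C/T}$. For $T>1$, we control on $(0,1)$ and extend the control by zero. This proves (ii) and the cost estimate. By \eqref{mainest}, an invisible solution vanishes on $(\delta,T)$ for every small $\delta$, which proves (iii).

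Now let $N\ge1$. By duality, \eqref{mainest} gives a bounded linear map $(y_0,z_0)\mapsto(v,\zeta)$, with $\zeta\in\R^N$, having the following property: the control $v$, together with a jump $\zeta$ of $z$ at time $T/2$, steers $(y_0,z_0)$ to zero at time $T$. The states with $\zeta=0$ are null controllable, and they form a closed subspace of codimension at most $N$. Every larger subspace is also closed and of codimension at most $N$.

Conversely, let $O$ be shielded. Apply Lemma \ref{cut} with $\Gamma=\emptyset$ and put
\[
k(x,\xi)=\sum_j\frac{\beta_j(x)}{\int_\Omega\beta_je_1}\,\pi_j(\xi)\,\big([\Delta,\chi]e_1\big)(\xi).
\]
Then $k\in C_c^\infty(\W)$ and $K^*(\chi e_1)=[\Delta,\chi]e_1$. Hence $e^{-\lambda_1t}\chi e_1$ is an invisible solution for $a=0$, and it is nonzero at every time. Both (ii) and (iii) fail. \qed

\subsection{Proof of Theorem \ref{T3}(i)}
Proposition \ref{main} applies with $\K=\bigcup_j\overline{H_j}\times\overline{S_j}$. Let $\mathcal O\subset\mathcal Y_T$ be the set of families for which zero is the only invisible solution on $(0,T]$. No bound is imposed on the solutions as $t\to0$.

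\step{1}{$\mathcal O$ is open and its elements are null controllable}
We claim that each element of $\mathcal O$ has a neighbourhood on which
\begin{equation}\label{rho}
|\rho(T/2)|\le C\|\varphi\|_{\omega\times(0,T)}
\end{equation}
for all solutions on $(0,T]$. Otherwise there are coefficients converging to this element, and corresponding solutions with $|\rho_n(T/2)|=1$ and $\|\varphi_n\|_{\omega\times(0,T)}\to0$. By \eqref{mainest} and parabolic regularity, $(\varphi_n,\rho_n)$ is bounded in $\E((\tau,T))\times H^1(\tau,T)^N$ for every $\tau>0$. A subsequence converges to an invisible solution with $|\rho(T/2)|=1$, a contradiction. Together, \eqref{mainest} and \eqref{rho} give \eqref{obs} and show that the neighbourhood lies in $\mathcal O$.

\step{2}{$\mathcal O$ is not empty}
Take $b=0$. Take $\kappa_j\ge0$, not identically zero, whose supports in time lie in successive disjoint compact subintervals of $(0,T)$. For an invisible solution, $\rho_j(t)=r_je^{-c_jt}$ with $r_j\in\R$. Before the first pulse, $\varphi$ solves the free heat equation, so it vanishes by analyticity in $x$. Until the second pulse, it is therefore $r_1$ times a function that becomes positive in $\Omega$. Thus $r_1=0$ and $\varphi$ remains zero. Repeating the argument shows that the solution vanishes.

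\step{3}{$\mathcal O$ is dense}
Let $(b,\kappa)$ have compact spatial supports in the $H_j$ and $S_j$. Extend it smoothly to $[0,3T]$, keeping this property, so that on $[2T,3T]$ it is a translate of the family of Step 2. Its Bernstein polynomials in $t$ converge to it in $C^\infty$ and have the same support property. By Step 1, those of large degree have no nonzero invisible solution on $(2T,3T]$.

For such a polynomial, continue an invisible solution on $(0,T]$ to $(0,\infty)$. By Lemma \ref{analytic} it stays invisible. It therefore vanishes on $(2T,3T]$, and hence everywhere by analyticity. So the restriction of the polynomial to $[0,T]$ belongs to $\mathcal O$. \qed

\subsection{Proof of Theorem \ref{T4}}
Since $k$ is bounded, $y\mapsto g(Ky)$ is Lipschitz on bounded subsets of $L^2(\Omega)$, uniformly in time. So solutions of \eqref{nl} are unique, and a solution on a compact interval persists under small $L^2$ changes of the source.

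\step{1}{Approaching zero}
Fix $y_0$ and put $T_1=T/2$. For a Borel set $S\subset X$, let $\mathcal R(S)$ be the closure in $L^2(\Omega)$ of the set of states reached from $y_0$ at time $T_1$ by $L^2$ controls that vanish outside $S\cup\omega$. The trajectory $(1-t/T_1)e^{t\Delta}y_0$ shows that $0\in\mathcal R(X)$.

Let $G$ be the union of the open sets $V$ such that $\mathcal R(S\cup V)=\mathcal R(S)$ for every $S$. It contains $\omega$. A finite covering shows that $\mathcal R(S\cup H)=\mathcal R(S)$ for every compact $H\subset G$.

Suppose that $G$ forces $p$. Choose an open neighbourhood $U$ of $p$, with $U\cap\Omega$ connected, and a compact set $H\subset G$ that contains $\K^{-1}(\overline U)$ and a ball $B'\subset U\cap\Omega$. Put $Q_U=(U\cap\Omega)\times(0,T_1)$. The functions
\[
(P+a)w+h,\qquad w\in C_c^\infty(Q_U),\quad h\in L^2(B'\times(0,T_1)),
\]
are dense in $L^2(Q_U)$. Indeed, a function $f$ orthogonal to them solves $-f_t-\Delta f+af=0$ in $Q_U$ and vanishes on $B'\times(0,T_1)$. It is zero by interior regularity and unique continuation for the heat equation with a bounded potential \cite{SS}.

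Let $y$ be a trajectory whose control $v$ vanishes outside $S\cup U\cup\omega$. Write
\[
\one_Uv=(P+a)w_n+h_n+r_n,\qquad r_n\to0\text{ in }L^2(Q_U).
\]
Consider the Dirichlet problem
\[
(P+a)u_n+\one_{X\setminus H}\,g(Ku_n)=v-\one_H\,g(Ky)-r_n,\qquad u_n(0)=y_0 .
\]
Without $r_n$, its solution is $y$. So $u_n$ exists on $[0,T_1]$ for large $n$, and $u_n(T_1)\to y(T_1)$.

The function $w_n$ may be very large, but $Kw_n=0$ outside $H$. Therefore $y_n=u_n-w_n$ satisfies
\[
(P+a)y_n+g(Ky_n)=\one_{X\setminus U}\,v+h_n+\one_H\big(g(Ky_n)-g(Ky)\big).
\]
The right-hand side vanishes outside $S\cup H\cup\omega$. Also $y_n(0)=y_0$ and $y_n(T_1)=u_n(T_1)$. Thus $\mathcal R(S\cup U)\subset\mathcal R(S\cup H)=\mathcal R(S)$, and $p\in G$.

Lemma \ref{flood} gives $G=X$, so $0\in\mathcal R(X)=\mathcal R(\emptyset)$. Controls in $\omega$ can therefore make $y_1=y(T_1)$ arbitrarily small.

\step{2}{Reaching zero}
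We use the usual fixed point argument, as in \cite{FCZ}. Write $g(s)=\gamma(s)s$ with $\gamma$ continuous. Let $\mathcal B$ be the set of $\bar y\in L^2(\Omega\times(T_1,T))$ with $\|\bar y(t)\|_{L^2}\le1$ for almost every $t$. For $\bar y\in\mathcal B$, the kernels $\gamma(K\bar y(x,t))k(x,\xi,t)$ are uniformly bounded and supported in $\K$. By Theorem \ref{T1}, the corresponding linear equations have null controls on $(T_1,T)$ of norm at most $C\|y_1\|_{L^2}$, with $C$ independent of $\bar y$.

Let $\mathcal T(\bar y)$ be the set of trajectories given by all such controls. It is nonempty and convex. If $y_1$ is small, the energy estimate and the Aubin--Lions lemma place all these sets in a fixed compact convex subset of $\mathcal B$. The graph of $\mathcal T$ is closed, by dominated convergence and weak compactness of the controls. Kakutani's theorem gives a fixed point, which is the required trajectory. \qed

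\section{Loss of controllability in the presence of a shielded set}\label{S4}
\subsection{A concentrated solution of the heat equation}
The invisible solution in the proof of Theorem \ref{T1} requires a kernel of fixed size. To obtain small kernels, we replace $e^{-\lambda_1t}e_1$ by a solution that is negligible on $\supp\nabla\chi$, relative to its size at the same instant. Below, $O(AR^{-\infty})$ means $O(AR^{-M})$ for every $M$.

\begin{proposition}\label{conc}
Let $\overline B(x_j,2r)\subset\Omega$ be finitely many disjoint balls. There are a real function $u\in C^\infty(X\times\R)$, with $Pu=0$ and $u|_{\partial\Omega}=0$, and positive functions $A(t)$, $R(t)$ and $m_i(t)$, $i\in\mathbb Z$, with the following properties. As $t\to-\infty$ we have $R\to\infty$ and, for every derivative $\partial^\alpha$ in $(x,t)$:
\begin{enumerate}
\item[(a)] $u(x_j,t)\ge A$, and $\partial^\alpha u=O(AR^{C_\alpha})$ on $X$ for some $C_\alpha$;
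\item[(b)] $\partial^\alpha u=O(AR^{-\infty})$ uniformly outside the balls $B(x_j,r)$;
\item[(c)] for each $n\ge0$, $\int_\Omega\psi\,\partial_t^nu\dd x=O(AR^{-\infty})$, uniformly for $\psi$ in bounded subsets of $C^\infty(X)$;
\item[(d)] for each $i$, $m_i'=-m_{i-1}$ and $AR^{-2i}\le m_i\le AR^{1-2i}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply a spectral multiplier to the Dirac masses at the points $x_j$.

\step{1}{The multiplier}
Let $L(\mu)=\log\log\log\mu$. Put $f_t(\sigma)=0$ for $0\le\sigma<16$, and
\[
f_t(\sigma)=\exp\Big(-t\sigma^2-\int_{16}^\sigma2\mu L(\mu)\dd\mu\Big)\qquad(\sigma\ge16).
\]
For every $t\in\R$, this function decays faster than any Gaussian, and $\partial_tf_t=-\sigma^2f_t$. For large negative $t$, define
\[
L(R)=-t,\qquad A=f_t(R),\qquad \varepsilon=RL'(R)=\frac1{\log R\,\log\log R}.
\]
For $R+\zeta\ge16$ we then have $f_t(R+\zeta)=Ae^{-q(\zeta)}$, where
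\[
q(\zeta)=\int_R^{R+\zeta}2\mu\big(L(\mu)-L(R)\big)\dd\mu .
\]
The function $q$ is holomorphic for $|\zeta|\le R/2$. It satisfies $q(0)=q'(0)=0$, $q''(0)=2\varepsilon$ and $q'''=O(\varepsilon/R)$ on this disc. Hence
\begin{equation}\label{q}
q(\zeta)=\varepsilon\zeta^2+O(\varepsilon|\zeta|^3/R).
\end{equation}

On the real axis, $q$ is decreasing for $\zeta<0$ and convex for $\zeta>0$. So $q(\zeta)\ge\varepsilon R^{1/3}/2$ for $\zeta\le-R^{1/6}$, and $q(\zeta)\ge\varepsilon R^{1/6}\zeta/2$ for $\zeta\ge R^{1/6}$. For every $M$, it follows that
\begin{equation}\label{tail}
f_t(\sigma)\le C_MAR^{-M}(1+\sigma)^{-M}\qquad\text{if }|\sigma-R|\ge R^{1/6}.
\end{equation}
By \eqref{q} and \eqref{tail}, for every real $\gamma$,
\begin{equation}\label{mom}
\sup_{\sigma\ge16}\sigma^\gamma f_t(\sigma)=O(AR^\gamma),\qquad \int_{16}^\infty\sigma^\gamma f_t(\sigma)\dd\sigma\sim\sqrt{\pi/\varepsilon}\;AR^\gamma .
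\end{equation}
Thus the functions $m_i(t)=\int_{16}^\infty\sigma^{-2i}f_t(\sigma)\dd\sigma$ satisfy (d).

\step{2}{Approximation by a band-limited function}
Fix $M$. We construct an even Schwartz function $h$, depending on $t$ and $M$, such that
\begin{equation}\label{band}
\supp\widehat h\subset(-r,r),\qquad |A^{-1}f_t(\sigma)-h(\sigma)|\le C_MR^{-M}(1+\sigma)^{-M}\quad(\sigma\ge0).
\end{equation}

By \eqref{q}, the function $e^{\varepsilon\zeta^2-q(\zeta)}$ is bounded by $2$ on the complex disc $|\zeta|\le R^{1/3}$. Let $\Pi$ be its Taylor polynomial of degree $12M$. By Cauchy's estimates, the coefficients of $\Pi$ are bounded by $2$, and the error is $O(R^{-2M})$ for $|\zeta|\le R^{1/6}$. Put $h_0(\zeta)=\Pi(\zeta)e^{-\varepsilon\zeta^2}$. In view of \eqref{tail}, the function $h_0(\sigma-R)$ satisfies the inequality in \eqref{band}.

The Fourier transform $\widehat{h_0}(s)$ is a combination, with bounded coefficients, of finitely many derivatives of $\varepsilon^{-1/2}e^{-s^2/(4\varepsilon)}$. For every $c>0$,
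\[
e^{-c/\varepsilon}=R^{-c\log\log R}=O(R^{-\infty}).
\]
So each derivative of $\widehat{h_0}$ is $O(R^{-\infty})$ in $L^1(|s|\ge r/2)$. Multiply $\widehat{h_0}$ by a fixed cut-off function, supported in $(-r,r)$ and equal to $1$ on $[-r/2,r/2]$. The resulting Schwartz function $h_1$ satisfies
\[
|h_1(\zeta)-h_0(\zeta)|\le C_MR^{-2M}(1+|\zeta|)^{-M}.
\]
Now put $h(\sigma)=h_1(\sigma-R)+h_1(-\sigma-R)$. We have $1+\sigma\le(1+R)(1+|\sigma\pm R|)$, and $|h_0(-\sigma-R)|$ is bounded by the right-hand side of \eqref{band} for $\sigma\ge0$. Hence $h$ satisfies \eqref{band}.

\step{3}{The solution}
Define
\[
u(\cdot,t)=\sum_jf_t(\sqrt{-\Delta})\,\delta_{x_j}=\sum_j\sum_if_t(\sqrt{\lambda_i})\,e_i(x_j)\,e_i .
\]
For any multiplier $F$, Sobolev embedding and elliptic regularity give
\begin{equation}\label{mult}
\|F(\sqrt{-\Delta})\,\delta_{x_j}\|_{C^n(X)}\le C_n\sup_{\sigma\ge0}\,(1+\sigma)^{n+d+2}|F(\sigma)| .
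\end{equation}
So $u$ is a smooth solution of the Dirichlet heat equation. Since $\partial_tu=\Delta u$, it suffices to estimate its spatial derivatives. The upper bound in (a) follows from \eqref{mom} and \eqref{mult}.

Next, $h(\sqrt{-\Delta})=(2\pi)^{-1}\int\widehat h(s)\cos(s\sqrt{-\Delta})\dd s$. By finite propagation speed for the wave equation, $h(\sqrt{-\Delta})\delta_{x_j}$ is supported in $B(x_j,r)$ and coincides with the corresponding function on $\R^d$. Its value at $x_j$ is $c_d\int_0^\infty h(\sigma)\sigma^{d-1}\dd\sigma$, with $c_d>0$. For large $M$, this value tends to infinity by \eqref{mom} and \eqref{band}. Applying \eqref{mult} to $f_t-Ah$, with $M$ arbitrary, proves (b) and the lower bound in (a).

Finally, take $\beta\in C_c^\infty(\Omega)$ equal to $1$ on the balls $B(x_j,r)$. The contribution of $(1-\beta)\psi$ to (c) is covered by (b). For every $M$,
\[
\int_\Omega\beta\psi\,\partial_t^nu=\int_\Omega\Delta^{n+M}(\beta\psi)\,\Delta^{-M}u=O(AR^{d+2-2M})
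\]
by \eqref{mom} and \eqref{mult}. This proves (c).
\end{proof}

By (a), $u\ge A/2$ on a ball around $x_j$ whose radius is a negative power of $R$. Hence $\int_\Omega\beta_ju^2\ge A^2R^{-C}$. If we put
\[
\gamma_j[u](x,t)=\frac{\beta_j(x)\,u(x,t)}{\int_\Omega\beta_j\,u(\cdot,t)^2},
\]
the quotient rule gives, for some exponents $C_n$,
\begin{equation}\label{quot}
\int_\Omega\gamma_j[u]\,u\dd x=1,\qquad \partial^\alpha\gamma_j[u]=O(A^{-1}R^{C_n})\quad(|\alpha|\le n).
\end{equation}

In the rest of this section, $t$ ranges over $[0,T]$, and $u$, $A$, $R$ and $m_i$ are evaluated at $t-t_*$. We let $t_*\to+\infty$, so that $R\to\infty$ uniformly on $[0,T]$.

\subsection{Proof of Theorem \ref{T2}}
\step{1}{Kernels with an invisible solution are dense}
Let $O$ be shielded, and let $k_0$ be a smooth kernel supported in $\K_0\times[0,T]$, with $\K_0\subset\W$ compact. Apply Lemma \ref{cut} with $\Gamma=\K_0(\overline O)\subset\W(O)$. Take $u$ from Proposition \ref{conc} and put $\varphi=\chi u$. The residual
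\[
F=P\varphi+K_0^*\varphi=-[\Delta,\chi]u+K_0^*(\chi u)
\]
has spatial support in $\Gamma\cup\supp\nabla\chi$. By (b) and (c), all its derivatives are $O(AR^{-\infty})$. Define
\[
k(x,\xi,t)=k_0(x,\xi,t)-\sum_j\gamma_j[u](x,t)\,\pi_j(\xi)\,F(\xi,t).
\]
This kernel belongs to $C_c^\infty(\W\times[0,T])$. By \eqref{quot}, it converges to $k_0$ in $C^\infty$ as $t_*\to\infty$. Since $\chi=1$ on each $B_j$, we have $P\varphi+K^*\varphi=F-\sum_j\pi_jF=0$.

The solution $\varphi$ is supported in $O$, so it is invisible, and $\varphi(T)\ne0$. The equation with kernel $k$ is therefore neither approximately nor null controllable.

\step{2}{Null controllable kernels form a meagre set}
For each integer $C$, the kernels satisfying \eqref{obs} with that constant form a closed set, since solutions depend continuously on $k$. By Step 1, this set has empty interior.

\step{3}{Approximately controllable kernels form a residual set}
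For integers $i,n\ge1$, consider the kernels for which some control steers $0$ to a state at distance less than $1/n$ from $e_i$. They form an open set. The intersection of these sets is exactly the set of approximately controllable kernels, so it suffices to show that it is dense.

Let $k\in C_c^\infty(\W\times[0,T])$. Approximate $e^tk$ by its Bernstein polynomials in the variable $e^{-t}\in[e^{-T},1]$, and multiply by $e^{-t}$. We obtain kernels in $\mathcal X_T(\W)$ that converge to $k$ and have the form required in Lemma \ref{uc}. They are approximately controllable by that lemma. \qed

\subsection{Proof of Theorem \ref{T3}(ii)}
As in Step 2 above, it suffices to find a dense set of families with an invisible solution that is nonzero at time $T$. Here we cannot add new loops. We use instead that a smooth source with a very rapidly decaying amplitude produces, up to a small error, a solution supported in the same set.

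\step{1}{Enlarging the shielded set}
Let $(b,\kappa)$ have compact spatial supports in the $H_j$ and $S_j$. Choose open sets $S_j'$ with $\supp_\xi\kappa_j\subset S_j'$ and $\overline{S_j'}\subset S_j$. For a shielded set $O$, put $\J=\{j:H_j\cap O\ne\emptyset\}$.

The set $O\cup\bigcup_{j\in\J}S_j'$ avoids $\omega$, and its frontier lies in $\bigcup_{j\in\J}S_j$. So it is again shielded. After finitely many such enlargements, $S_j'\subset O$ for all $j\in\J$. We apply the last statement of Lemma \ref{cut} to this set, with $\Gamma=\emptyset$, and take $u$ from Proposition \ref{conc}.

\step{2}{The invisible solution}
Fix $n$, and let $M>n$ be an integer to be chosen. Put
\[
w=-\sum_{j\in\J}\sum_{i=0}^{M-1}m_{M+i+1}\,P^i\kappa_j .
\]
By (d), the sum telescopes when $P$ is applied:
\[
Pw=\sum_{j\in\J}\big(m_M\kappa_j-m_{2M}P^M\kappa_j\big).
\]
Let $\varphi=\chi u+w$. It is supported in $O$ and vanishes on $\partial\Omega$.

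For $j\notin\J$, take $\rho_j=0$ and leave $b_j$ and $\kappa_j$ unchanged. The $j$-th ODE holds because $H_j\cap O=\emptyset$. For $j\in\J$, take $\rho_j=m_M$ and
\begin{align*}
\tilde\kappa_j&=\kappa_j-\frac{m_{2M}P^M\kappa_j+\pi_j[\Delta,\chi]u}{m_M},\\
\tilde b_j&=b_j-\gamma_j[\varphi]\,\Big(m_M'+c_jm_M+\int_\Omega b_j\varphi\dd x\Big).
\end{align*}
These functions have compact spatial supports in $S_j$ and $H_j$ respectively. Substitution shows that $(\varphi,\rho)$ solves \eqref{adj} with the coefficients $(\tilde b,\tilde\kappa)$. It is invisible, and $\rho(T)\ne0$.

\step{3}{Size of the perturbation}
By (d), the derivatives of $m_{2M}/m_M$ of order at most $n$ are $O(R^{3n+1-2M})$. By (b) and (d), those of $[\Delta,\chi]u/m_M$ are $O(R^{-\infty})$.

The derivatives of $w$ of order at most $n+1$ are $o(A)$, because $M>n$. So \eqref{quot} also holds for $\varphi$, with an exponent $C_n$ independent of $M$. By (c) and (d), the derivatives of order at most $n$ of the bracket in $\tilde b_j$ are $O(AR^{2n+3-2M})$.

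Choose $M$ with $2M>C_n+3n+3$. Then $(\tilde b,\tilde\kappa)\to(b,\kappa)$ in $C^n$ as $t_*\to\infty$. Since $n$ is arbitrary, this proves the density. \qed

\section{Conclusion and future works}
For open wirings, one topological condition determines whether all the admissible kernels preserve the null controllability of the heat equation. When it fails, generic smooth time-dependent kernels destroy null controllability. The following questions are not covered here.
\begin{itemize}
\item Theorem \ref{T1} requires couplings with compact support in an open wiring. It does not treat limiting configurations, such as Volterra kernels that reach the diagonal or the boundary coupling of \cite{BEM}. A criterion for closed wirings may have to involve the behaviour of the coefficients at the edges of their supports.
\item Genericity in Theorems \ref{T2} and \ref{T3} is meant in the sense of Baire. We do not know what happens almost surely for natural random kernels.
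\item The constant in Theorem \ref{T1} is obtained through a covering argument. An explicit bound in terms of the geometry of $\K$ would help in placing sensors.
\end{itemize}

\appendix
\section{Proof of Lemmas \ref{analytic} and \ref{uc}}\label{App}
\begin{proof}[Proof of Lemma \ref{analytic}]
We may take $t_0=0$. Write \eqref{adj} as $\Psi'=\mathcal A\Psi+\mathcal L(t)\Psi$, where $\mathcal L$ is an entire family of bounded operators on the complexification of $\mathcal H$. For $\operatorname{Re}t>0$, define
\[
\Psi_0(t)=e^{t\mathcal A}\Psi(0),\qquad \Psi_{n+1}(t)=t\int_0^1e^{(1-s)t\mathcal A}\mathcal L(st)\Psi_n(st)\dd s .
\]
These functions are holomorphic. On each bounded part of the half-plane, they satisfy $\|\Psi_n(t)\|\le(C|t|)^n\|\Psi(0)\|/n!$. Their sum is therefore holomorphic, and it equals $\Psi$ on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{uc}]
Continue an invisible solution to $[0,\infty)$. By Lemma \ref{analytic} it stays invisible. Suppose that $\varphi(t_1)\ne0$ for some $t_1>0$. As long as $\varphi\ne0$, put $\hat\varphi=\varphi/\|\varphi\|_{L^2}$ and $\Lambda=\|\nabla\hat\varphi\|_{L^2}^2$. Then
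\[
\Lambda'=-2\|(\Delta+\Lambda)\hat\varphi\|^2+2\big\langle(\Delta+\Lambda)\hat\varphi,K^*\hat\varphi\big\rangle\le-\|(\Delta+\Lambda)\hat\varphi\|^2+Ce^{-2t}.
\]
So $\Lambda$ is bounded for $t\ge t_1$. Since $(\log\|\varphi\|)'\ge-\Lambda-C$, the solution never vanishes. The same inequality for $\Lambda'$ gives $\int_{t_1}^\infty\|(\Delta+\Lambda)\hat\varphi\|^2\dd t<\infty$.

The family $\hat\varphi(t)$ is bounded in $H^1_0(\Omega)$. Along a suitable sequence of times, it therefore converges in $L^2(\Omega)$ to a normalized Dirichlet eigenfunction that vanishes on $\omega$. This is impossible, because eigenfunctions are analytic in the connected set $\Omega$.
\end{proof}

\end{document}
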